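# The Sample Complexity of Meeting Individually Rational Cost Bounds in Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples $N$ agents need in order to bring every agent's average cost within $\epsilon$ of its own bound. The model is an irreducible multi-agent Markov decision process (MMDP) with $S$ states, $A$ actions per agent, known costs and unknown transitions. The bounds are assumed to be individually rational: each agent could meet its bound against any given independent stationary policies of the others. The learned policy may use common randomness.

When costs depend on joint actions, we prove that every algorithm needs $A^{\Omega(N)}$ samples for a small constant $\epsilon$, already with two states and any $A\ge5$. The same construction shows that finding an approximately individually rational outcome of an $N$-player game takes $A^{\Omega(N)}$ payoff queries, for any $A\ge2$.

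When each cost depends only on the state and the agent's own action, we give a decentralised algorithm based on gossip, multiplicative weights and small random committees. It uses $A^{O(\min\{N,\,\epsilon^{-2}\log S\})}$ samples, up to factors polynomial in $S$, $1/\epsilon$, $\log N$ and a known bound on hitting times. This exponent is optimal up to a constant for large $N$, small $\epsilon$ and $S\ge\epsilon^{-10}$.

## 1 Introduction

Keval and Borkar [1] consider agents who jointly control a Markov chain, communicate over a graph, and each want their average cost to stay below a prescribed bound. They give an asymptotic analysis for the *simple case*, in which an agent's cost depends only on the state and its own action. They report experiments for the *general case*, in which it depends on the joint action. They leave open both the theory of the general case and finite-time guarantees. This section describes the two issues that govern the answers.

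### 1.1 Scalability

A central learner faces $A^N$ joint actions. If the bounds are only known to be feasible, it may have to search essentially all of them (Remark 1). The natural candidates for fast learning are therefore bounds that need no favours: whatever independent policies the others use, each agent has some reply that meets its bound.

These are the *individually rational* bounds of repeated game theory. Every Nash equilibrium meets them. Meeting them nevertheless looks much easier than finding an equilibrium, since nobody has to act optimally and the agents may correlate their actions.

### 1.2 Cost Structures

Whether it is easier depends on how the actions enter the costs. The following statements about MMDPs assume irreducibility and individually rational bounds. The lower bounds hold for large $N$ and sufficiently small $\epsilon$.

- **General case.** Even a central learner with a simulator needs $A^{\Omega(N)}$ samples when $S=2$ and $A\ge5$ (Theorem 3). Behind this is an exponential query bound for individual rationality in one-shot games (Theorem 2).
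- **Simple case.** It suffices that $O(\epsilon^{-2}\log S)$ agents at a time depart from their cheapest actions. A decentralised algorithm finds such a policy from one trajectory, whose length is polylogarithmic in $N$ when the other parameters are fixed (Theorem 1). The dependence of the transitions on the joint action is arbitrary.
- **Optimality.** In the simple case the exponent $\min\{N,\epsilon^{-2}\log S\}$ is optimal up to a constant when $S\ge\epsilon^{-10}$ (Theorem 4).

None of the proofs relies on the convergence analysis in [1].

## 2 Overview of Learning with a Satisfiability Criterion

- **Approachability** [2, 3]: Blackwell characterised the convex sets to which a player can steer an average vector payoff. Shimkin and Shwartz extended the theory to controlled Markov chains. Treating all the other agents as one opponent allows them to correlate. For $N\ge3$, the cost that an agent can guarantee in this way can exceed its individually rational level.
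- **A single controller** [4, 5, 6]: Shah and Borkar studied Q-learning with several cost bounds. Later work gives finite-time guarantees for convex constraints. Tabular methods of this kind, applied to an MMDP, pay for all $A^N$ joint actions.
- **Sampling constraints** [7, 8, 9]: Clarkson solves linear programs by sampling constraints and increasing the weights of violated ones. Choo, Goldberg and Teh use this idea to find a lottery that all agents accept. Adiprasito, Bárány, Mustafa and Terpai prove approximate Helly theorems that do not depend on the dimension. Our outer loop is a soft version of Clarkson's. The additional point is that sampling agents reduces the *decision variables* as well as the constraints.

## 3 Overview of Lower Bounds for Multi-Agent Learning

### 3.1 Nash Equilibria

Building on Hirsch, Papadimitriou and Vavasis [10], Babichenko [11] and Chen, Cheng and Tang [12], Rubinstein [13] showed that approximate Nash equilibria of binary-action games need $2^{\Omega(N)}$ payoff queries. Theorem 2 gives this bound for a much weaker goal.

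These earlier results hide the difficulty in unknown payoffs. They do not cover a two-state system whose costs are all known.

Our construction borrows three ideas from this literature. A forward-moving core inside a backward-moving shell comes from [10]. The use of error-correcting codes comes from [13]. A player who announces a few bits of local information comes from Babichenko and Rubinstein [14].

### 3.2 Correlated Outcomes

Approximate correlated and coarse correlated equilibria can be learned without exponential dependence on $N$, in one-shot games [15] and in episodic Markov games [16]. They only ensure each agent its level against correlated opponents.

Borgs et al. [17] prove computational hardness for threat values and for equilibria of repeated games. Our task asks for neither threat values nor punishment strategies. We know of no earlier exponential query bound for it.

## 4 Problem Statement

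The state space $\mathcal S$ has $S\ge2$ elements. Each agent $i\in[N]$ has the action set $\mathcal A$, with $A\ge2$ elements. The kernel $p(\cdot\mid s,a)$, $a\in\mathcal A^N$, is unknown. Agent $i$ observes the state and knows its cost $c^i:\mathcal S\times\mathcal A^N\to[0,1]$ and its bound $\beta^i\in[0,1]$. In the simple case, $c^i(s,a)=c^i(s,a^i)$. The agents have distinct labels and communicate over a connected graph whose diameter is at most a known number $D$.

A *joint stationary policy* $\pi$ assigns a distribution on $\mathcal A^N$ to each state. This need not be a product distribution.

**Assumption 1:** The chain is irreducible under every joint stationary policy. Under every such policy, the expected time to reach any state from any other is at most a known integer $L$.

Write $g^i(\pi)$ for the long-run average cost of agent $i$. We seek an *$\epsilon$-satisfying* policy, meaning one with
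$$g^i(\pi)\le\beta^i+\epsilon\qquad\text{for all }i\in[N].$$

**Assumption 2 (individual rationality):** For each $i$, and for all independently randomised stationary policies of the other agents, agent $i$ has a stationary policy under which $g^i\le\beta^i$.

In the simple case a weaker condition will suffice. Fix a *myopic* action $a_*^i(s)\in\arg\min_b c^i(s,b)$ for each agent and state.

**Assumption 3 (satisfiability in groups of size $m$):** For each $Z\subseteq[N]$ with $|Z|\le m$, there is a joint stationary policy under which the agents outside $Z$ act myopically and $g^i\le\beta^i$ for all $i\in Z$.

Our algorithm uses a single trajectory. Our lower bounds apply to a stronger *central learner*. It knows all costs and bounds, has unlimited computing power, and may sample from $p(\cdot\mid s,a)$ at adaptively chosen pairs $(s,a)$. Samples and queries are counted in the worst case.

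**Remark 1.** Feasibility alone is not enough, even in the simple case. Let $\mathcal S=\{0,1\}$, $c^i(s,a)=s$ and $\beta^i=1/4$. Let the next state be $1$ with probability $3/4$, except under one hidden joint action, for which the probability is $1/4$. A $1/8$-satisfying policy plays the hidden action with probability at least $3/4$ in some state. Finding it is an unstructured search, which takes $\Omega(A^N)$ samples.

## 5 Preliminaries

This section collects the standard tools that we use.

### 5.1 Occupation Measures

Let $\nu$ be a distribution on $\mathcal S\times\mathcal A^N$ with state marginal $\mu$. Put $\nu p=\sum_{s,a}\nu(s,a)p(\cdot\mid s,a)$, and write $\nu\cdot c^i$ for the expectation of $c^i$. The *occupation measure* of a policy $\pi$ is its stationary state-action law. It satisfies $\mu=\nu p$ and $\nu\cdot c^i=g^i(\pi)$.

Conversely, any $\nu$ defines a policy $\pi_\nu(a\mid s)=\nu(s,a)/\mu(s)$, chosen arbitrarily where $\mu(s)=0$.

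**Lemma 1.** *Under Assumption 1, $|g^i(\pi_\nu)-\nu\cdot c^i|\le L\|\mu-\nu p\|_{TV}$.*

*Proof.* Write $g=g^i(\pi_\nu)$ and fix a state $s_0$. Let $h(s)$ be the expected sum of $c^i-g$ under $\pi_\nu$, starting at $s$ and stopping on reaching $s_0$. Then $-gL\le h\le(1-g)L$. Integrating the Poisson equation for $h$ against $\mu$ gives $\nu\cdot c^i-g=(\mu-\nu p)\cdot h$. The range of $h$ has length at most $L$, which proves the claim. ∎

### 5.2 Estimation along a Trajectory

**Lemma 2.** *Let Assumption 1 hold. For $32LMA^k$ steps, let a set $Z$ of at most $k$ agents act independently and uniformly at random, while the rest follow fixed deterministic stationary policies. Fix a state and a joint action of $Z$. Except with probability $e^{-M}+2^Se^{-2M\eta^2}$, this pair occurs at least $M$ times, and the empirical law of its first $M$ successor states is within $\eta$ of the true law in total variation.*

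*Proof.* By Markov's inequality, each block of $2L$ steps contains the pair with conditional probability at least $A^{-k}/2$. The number of occurrences therefore dominates a binomial variable with mean $8M$. By Chernoff's bound, it is below $M$ with probability at most $e^{-M}$.

If the process is continued indefinitely, the successors are i.i.d. by the strong Markov property. Apply Hoeffding's inequality to each of the $2^S$ sets of states. ∎

### 5.3 Codes and Concentration

Let $\operatorname{dist}$ denote Hamming distance on $\mathcal A^n$ divided by $n$. For every $A\ge2$, the Gilbert–Varshamov bound gives at least $A^{n/13}$ words at pairwise distance at least $1/3$.

Suppose that a random word has independent coordinates and that $F$ is $1$-Lipschitz for $\operatorname{dist}$. The bounded differences method [18] gives $\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. Hence
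$$\mathbb P(|F-\mathbb EF|\ge\kappa)\le2e^{-2n\kappa^2}.\tag{1}$$
For sets $U,V$ at distance at least $d$, it also gives
$$\mathbb P(U)\,\mathbb P(V)\le e^{-nd^2}.\tag{2}$$
Indeed, with $F=\operatorname{dist}(\cdot,U)$ we have $\mathbb P(U)\mathbb P(V)e^{\lambda d}\le\mathbb Ee^{-\lambda F}\,\mathbb Ee^{\lambda F}\le e^{\lambda^2/(4n)}$ for $\lambda\ge0$. Take $\lambda=2nd$.

### 5.4 Discrete Fixed Points

Let $d_1,d_2$ be the unit vectors of $\mathbb R^2$. Call $f:[\Lambda]^2\to\{0,\pm d_1,\pm d_2\}$ *admissible* if it has the following two properties.

- It is bounded: $v+f(v)\in[\Lambda]^2$ for every $v$.
- It preserves directions: $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

Every admissible function has a zero. We use the two-dimensional case of a theorem of Chen and Teng [19].

**Fact 1.** *For large $\Lambda$, a randomised algorithm that finds a zero of every admissible $f$ with probability at least $2/3$ must make $\Omega(\Lambda)$ queries to $f$.*

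## 6 Intuition behind the Proposed Algorithm

In the simple case, the average cost of a myopic agent is a linear function of the stationary state distribution. Draw a small committee at random and let it meet its own bounds while everybody else is myopic.

The resulting state distribution would also satisfy each member if that member paid only its myopic cost. The members are therefore a random sample of linear constraints, all of which hold. A sample of size $O(\epsilon^{-2}\log S)$ forces the average violation over the whole population to be small.

Agents who remain unsatisfied raise their weights and become more likely to serve next time. Averaging over the successive committees satisfies everyone approximately. Only the joint actions of a committee ever need to be explored.

## 7 Algorithm

For $\epsilon,\delta\in(0,1)$, set
$$m=\lceil72\epsilon^{-2}\ln S\rceil,\qquad k=\min\{m,N\},\qquad R=\lceil6\epsilon^{-1}\ln(2N/\delta)\rceil,$$
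$$\eta=\frac{\epsilon}{4L},\qquad M=\left\lceil\eta^{-2}\bigl(S+\ln(4RSA^k/\delta)\bigr)\right\rceil.$$
Let $c_*^i(s)=\min_b c^i(s,b)$. For a distribution $\mu$ on $\mathcal S$, define the *excess* of agent $i$ by
$$\ell^i(\mu)=(\mu\cdot c_*^i-\beta^i)^+\in[0,1].$$

**Algorithm 1: Learning by random committees (simple case)**

*Initial conditions:* $W_1^i=1$ for all $i$.

*For $r=1,\dots,R$:*

1. **Election.** Agent $i$ draws $m$ independent exponential variables of rate $W_r^i$. In $D$ rounds of gossip, the agents find the minimum in each of the $m$ coordinates and its owner. The owners form the committee $Z_r$.
2. **Exploration.** For $32LMA^k$ steps, the members act independently and uniformly at random, and the others act myopically. The members then share their actions, costs and bounds over the graph. They form the empirical kernel $\hat p_r$ from the first $M$ occurrences of each pair, filling any incomplete row with an arbitrary distribution.
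3. **Planning.** One member solves the linear program
$$\min_\nu\ \|\mu-\nu\hat p_r\|_{TV}\quad\text{subject to}\quad\nu\cdot c^i\le\beta^i\ \ (i\in Z_r).$$
Here $\nu$ ranges over distributions on the pairs $(s,a)$ in which all non-members are myopic, and $\mu$ is its state marginal. The solution $\nu_r$, with marginal $\mu_r$, is sent to all agents.
4. **Reweighting.** Agent $i$ sets $W_{r+1}^i=W_r^i\bigl(1+\ell^i(\mu_r)\bigr)$.

*Output:* the policy $\pi_{\bar\nu}$, where $\bar\nu=R^{-1}\sum_r\nu_r$. All agents are myopic at states of zero mass.

**Remark 2.** The $m$ owners in Step 1 are i.i.d., with probabilities proportional to the weights. Gossip of exponential minima is a device of Mosk-Aoyama and Shah [20]. Each linear program has $O(SA^k)$ variables. The output policy is executed with a common random seed.

## 8 Convergence of the Algorithm

Throughout this section we are in the simple case and Assumption 1 holds.

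### 8.1 Technical Results on Committees

**Lemma 3.** *Assumption 2 implies Assumption 3 for every $m$.*

*Proof.* Fix the myopic policies outside $Z$. The members of $Z$ then play a finite irreducible stochastic game with average costs. Every such game has a stationary Nash equilibrium [21]. At this equilibrium each member uses a best reply to independent stationary policies. By Assumption 2, its cost is at most its bound. ∎

**Lemma 4.** *Let $i_1,\dots,i_m$ be i.i.d. with law $w$ on $[N]$. Then*
$$\mathbb E\sup_\mu\left[\sum_iw^i\ell^i(\mu)-\frac1m\sum_{l=1}^m\ell^{i_l}(\mu)\right]\le\sqrt{\frac{2\ln S}{m}}\le\frac\epsilon6.$$

*Proof.* Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Each $\ell^i(\mu)$ is a $1$-Lipschitz function of $\mu\cdot(c_*^i-\frac12)$. Symmetrisation and the contraction inequality [22, Chapter 26] bound the left side by
$$\frac2m\,\mathbb E\sup_\mu\sum_l\sigma_l\,\mu\cdot(c_*^{i_l}-\tfrac12)=\frac2m\,\mathbb E\max_s\sum_l\sigma_l\bigl(c_*^{i_l}(s)-\tfrac12\bigr).$$
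Given the indices, each of the $S$ sums is sub-Gaussian with variance proxy $m/4$. Their expected maximum is therefore at most $\frac12\sqrt{2m\ln S}$. ∎

### 8.2 Finite-Time Guarantee

**Theorem 1.** *In the simple case, let Assumption 1 hold, together with either Assumption 2 or Assumption 3 for $m=\lceil72\epsilon^{-2}\ln S\rceil$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-satisfying joint stationary policy. Under this policy, at most $m$ agents act non-myopically at any step. With $k=\min\{m,N\}$, the trajectory has length*
$$32LMRA^k=O\!\left(A^k\,\frac{L^3}{\epsilon^3}\Bigl(S+k\ln A+\ln\frac R\delta\Bigr)\ln\frac{2N}\delta\right).$$

*Proof.* By Lemma 3 we may use Assumption 3. The occupation measure that it provides for $Z_r$ is feasible in Step 3, so every $\nu_r$ exists.

*The costs under $\bar\nu$.* A member $i$ of $Z_r$ has $\mu_r\cdot c_*^i\le\nu_r\cdot c^i\le\beta^i$, so $\ell^i(\mu_r)=0$. A non-member has $\nu_r\cdot c^i=\mu_r\cdot c_*^i$. In both cases,
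$$\nu_r\cdot c^i\le\beta^i+\ell^i(\mu_r).\tag{3}$$

Let $\Phi_r=\sum_iW_r^i$ and $w_r^i=W_r^i/\Phi_r$. Then
$$\Phi_{r+1}=\Phi_r\Bigl(1+\sum_iw_r^i\ell^i(\mu_r)\Bigr).$$
All sampled agents have zero excess at $\mu_r$. Lemma 4, applied conditionally on the earlier rounds, therefore gives $\mathbb E\Phi_{r+1}\le(1+\epsilon/6)\mathbb E\Phi_r$. The supremum in that lemma allows $\mu_r$ to depend on the committee.

By Markov's inequality, $\Phi_{R+1}\le(2N/\delta)e^{\epsilon R/6}$ with probability at least $1-\delta/2$. Since $1+x\ge2^x$ on $[0,1]$, on this event every agent satisfies
$$(\ln2)\sum_r\ell^i(\mu_r)\le\ln W_{R+1}^i\le\ln(2N/\delta)+\epsilon R/6\le\epsilon R/3.$$
With (3), this yields $\bar\nu\cdot c^i\le\beta^i+\epsilon/2$.

*Approximate stationarity of $\bar\nu$.* Apply Lemma 2 to the at most $RSA^k$ estimated rows. With probability at least $1-\delta/2$, all of them are accurate to within $\eta$. On this event, the occupation measure from Assumption 3 has objective value at most $\eta$ in Step 3. Hence $\|\mu_r-\nu_rp\|_{TV}\le2\eta$ for every $r$. By convexity the same bound holds for $\bar\nu$.

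On both events, Lemma 1 gives
$$g^i(\pi_{\bar\nu})\le\beta^i+\epsilon/2+2L\eta=\beta^i+\epsilon.$$
Finally, each pair in the support of $\bar\nu$ comes from a single committee, so it has at most $m$ non-myopic agents. ∎

In particular, the simple case has a Helly property. If every group of $O(\epsilon^{-2}\log S)$ agents can meet its bounds while the rest are myopic, then all $N$ bounds can be met together to within $\epsilon$.

## 9 Hardness of Individual Rationality

We now build a one-shot game that underlies all our lower bounds. Two units of agents each hold a pointer into an exponentially long interval. Together the pointers select a cell of the grid $[\Lambda]^2$, and an unknown admissible function $f$ tells them where to move.

Under independent play the pointers are almost deterministic, so any one agent can follow its instruction. However, nearly all agents can follow their instructions simultaneously only at a zero of $f$.

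### 9.1 Definitions

Fix $K=10^4$ and $\theta=10^{-4}K^{-2}$. We have not tried to optimise these constants. Let $n$ be sufficiently large and let $\Lambda=\lfloor A^{n/13}\rfloor$. Choose words $C(1),\dots,C(\Lambda)\in\mathcal A^n$ at pairwise distance at least $1/3$. From now on $k$ denotes an index in $[\Lambda]$, and $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^\Lambda$.

Let $e(k)$ be the $k$th basis vector. Extend $e$ to $[1,\Lambda]$ by linear interpolation, and to $\mathbb R$ by clipping its argument. For $\xi,\xi'\in[1,\Lambda]$,
$$\min\{|\xi-\xi'|,1\}\le\|e(\xi)-e(\xi')\|\le2\min\{|\xi-\xi'|,1\}.\tag{4}$$
The upper bound holds for all real arguments.

For $z\in\mathbb R_+^\Lambda$, define
$$\Pi(z)_k=\Bigl(z_k-\max_{|k'-k|\ge2}z_{k'}\Bigr)^+.$$
Then $0\le\Pi(z)\le z$, and $\Pi(z)$ is supported on at most two consecutive indices. Vectors that already have such a support are fixed by $\Pi$. Moreover,
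$$\|\Pi(z)-\Pi(z')\|\le8\|z-z'\|,\tag{5}$$
because the difference has at most four non-zero entries, each of size at most $2\|z-z'\|$.

**Units.** A unit consists of $K$ *pointer groups* and one *relay group*, each with $n$ agents. For a word $\alpha\in\mathcal A^n$, put
$$\omega(\alpha)_k=\bigl(1-8\operatorname{dist}(\alpha,C(k))\bigr)^+.$$
This vector has at most one non-zero entry. If the pointer groups play the words $\alpha_1,\dots,\alpha_K$, set
$$z=\frac1K\sum_{l=1}^K\omega(\alpha_l),\qquad x=\Pi(z).$$
We can write $x=\rho\,e(\xi)$, with *strength* $\rho\in[0,1]$ and *position* $\xi\in[1,\Lambda]$. Take $\xi=1$ if $\rho=0$.

Each relay's action is read as a sign through a fixed surjection $\mathcal A\to\{\pm1\}$. Let $\psi$ be the mean of these signs. The *target* of the unit is the probability vector
$$y(x,\psi)=(1-\lambda)e(1)+\lambda e(\xi+\Delta),$$
where
$$\lambda=\min\{2\rho,1\},\qquad\Delta=-1+(2\rho-1)^+(1+\psi).$$
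Thus a pointer of full strength is asked to move by $\psi$. A weak pointer is asked to move backwards, and an absent one is asked to restart at position $1$.

Let $Y_k=y_1+\dots+y_k$, with $Y_0=0$. Group $l$ is *assigned* the index $k$ if
$$[(l-1)/K,\ l/K]\subseteq[Y_{k-1},Y_k].$$
A group is assigned at most one index. Since $y$ has at most three non-zero entries, at most two groups are unassigned.

**The game.** Take two units, marked by superscripts $j=1,2$, with $2(K+1)n$ agents in total. For an admissible $f$, put
$$\varphi(a)=\sum_{k,k'}x_k^1\,x_{k'}^2\,f(k,k')\in\mathbb R^2.$$
The game $\Gamma_f$ has costs $u^i(a)\in\{0,1\}$. We say that an agent *pays* when its cost is $1$.

- A pointer agent pays if its group is assigned an index $k$ and its action differs from its own coordinate of $C(k)$. This rule does not involve $f$.
- A relay in unit $j$ that plays the sign $\sigma$ pays if $\sigma\varphi_j(a)\le-1/4$.

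Four queries to $f$ determine $\varphi(a)$, and hence all the costs at $a$. We say that $a$ *reveals a zero* if $f$ vanishes at one of the at most four points of $\operatorname{supp}x^1\times\operatorname{supp}x^2$.

### 9.2 Technical Results on Pointers

**Lemma 5.**

*(a) We have $\|y(x,\psi)-y(x',\psi')\|\le20\|x-x'\|+2|\psi-\psi'|$.*

*(b) Suppose that $\|x-\Pi(y(x,\psi))\|\le\gamma$, where $\gamma=1/100$. Then $\rho\ge1-\gamma$. If $\psi\ge1/2$, then $\xi\ge\Lambda-2\gamma$. If $\psi\le-1/2$, then $\xi\le1+2\gamma$.*

*Proof.* (a) Let $d=\|x-x'\|$. Then $|\rho-\rho'|\le d$ and $\rho\|e(\xi)-e(\xi')\|\le2d$. It follows that $|\lambda-\lambda'|\le2d$ and $|\Delta-\Delta'|\le4d+|\psi-\psi'|$. Using (4) and $\lambda\le\min\{2\rho,1\}$,
$$\|y-y'\|\le2|\lambda-\lambda'|+4\rho\|e(\xi)-e(\xi')\|+2|\Delta-\Delta'|\le20d+2|\psi-\psi'|.$$

(b) Suppose first that $\rho\le1/2$, and let $x$ be supported in $\{k,k+1\}$. If $k=1$, then $y=e(1)$, so $\|x-\Pi(y)\|\ge1/2$, a contradiction. If $k\ge2$, then
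$$y=(1-2\rho)e(1)+2x_k\,e(k-1)+2x_{k+1}\,e(k).$$
Comparing coordinate $k+1$ of $x$ and $\Pi(y)$ gives $x_{k+1}\le\gamma$. Coordinate $k$ then gives $x_k\le3\gamma$. Thus $\rho\le4\gamma$ and $\Pi(y)_1\ge1-4\rho\ge1-16\gamma$. Since $x_1=0$, this is again a contradiction.

Hence $\rho>1/2$ and $\Pi(y)=y=e(\xi+\Delta)$. Comparing norms gives $\rho\ge1-\gamma$. Consequently,
$$|\Delta-\psi|\le4\gamma,\qquad\|e(\xi)-e(\xi+\Delta)\|\le2\gamma.$$
By (4), the point $\xi+\Delta$, after clipping to $[1,\Lambda]$, is within $2\gamma$ of $\xi$. When $|\psi|\ge1/2$, this is possible only if $\xi$ is within $2\gamma$ of the endpoint towards which $\psi$ points. ∎

Call a group *calm* at a joint action if at most a fraction $1/K$ of its agents pay.

**Lemma 6.** *Suppose that all pointer groups are calm at $a$.*

*(a) There are no $j\in\{1,2\}$ and $\sigma\in\{\pm1\}$ with both $\sigma\psi^j\ge1/2$ and $\sigma\varphi_j(a)\ge1/4$.*

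*(b) If $\|\varphi(a)\|_\infty\le1/3$, then $a$ reveals a zero.*

*Proof.* Consider one unit. Let $\hat y=K^{-1}\sum_le(k_l)$, where the sum is over the assigned groups and $k_l$ is the index assigned to group $l$. Then $\hat y\le y$, and $\hat y$ has mass at least $1-2/K$. Hence $\|y-\hat y\|\le2/K$.

A calm assigned group has $\|\omega(\alpha_l)-e(k_l)\|\le8/K$. The unassigned groups contribute mass at most $2/K$ to $z$. Therefore $\|z-y\|\le12/K$, and (5) gives
$$\|x-\Pi(y)\|\le96/K\le1/100.$$
So Lemma 5(b) applies to both units.

(a) If $\sigma\psi^j\ge1/2$, then $x^j$ has mass at most $0.02$ away from the endpoint in direction $\sigma$. At that endpoint, boundedness of $f$ gives $\sigma f_j\le0$. Hence $\sigma\varphi_j\le0.02$.

(b) Since $f$ preserves directions, it does not take both values $d_j$ and $-d_j$ on $\operatorname{supp}x^1\times\operatorname{supp}x^2$. If it has no zero there, then
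$$|\varphi_1|+|\varphi_2|=\|x^1\|\,\|x^2\|\ge0.99^2>2/3,$$
contrary to the hypothesis. ∎

### 9.3 Replies to Independent Play

**Lemma 7.** *The following holds whenever $n$ exceeds an absolute constant. Fix an agent $i$ and let the others randomise independently. There is a set $\mathcal G$ of their joint actions, with probability at least $1-\theta$, such that as their actions range over $\mathcal G$ and the action of $i$ ranges over $\mathcal A$:*

*(a) each pointer group is assigned at most one index in total;*

*(b) each $\varphi_j$ varies by less than $1/12$.*

*In particular, agent $i$ has an action whose expected cost in $\Gamma_f$ is at most $\theta$.*

*Proof.* Put $\kappa=1/(200K)$. First fix the action of $i$ arbitrarily, and consider the word $\alpha$ of one pointer group.

The open balls of radius $1/8$ around the codewords are at mutual distance at least $1/12$. List them in decreasing order of probability. Let $U$ be the union of those in odd places and $V$ the union of those in even places. Then $\mathbb P(V)\le\mathbb P(U)$, so (2) gives $\mathbb P(V)\le e^{-n/288}$. All balls other than the first have total probability at most $2\mathbb P(V)$. Thus, except with probability $2e^{-n/288}$, the vector $\omega(\alpha)$ is a multiple of one fixed basis vector.

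Its norm is an $8$-Lipschitz function of $\alpha$. By (1), this norm is within $\kappa/4$ of its mean except with probability $2e^{-n\kappa^2/512}$. The same bound applies to each $\psi^j$. Let $\mathcal G$ be the intersection of these events over all groups. For large $n$, independently of $A$, it has probability at least $1-\theta$.

On $\mathcal G$, each $z^j$ and $\psi^j$ varies by at most $\kappa/2$. Changing the action of $i$ changes each of them by at most $16/n$. So for large $n$ they vary by at most $\kappa$ on $\mathcal G\times\mathcal A$. By (5) and Lemma 5(a), $x^j$ varies by at most $8\kappa$ and $y^j$ by at most $162\kappa<1/K$. Each $\varphi_j$ varies by at most $16\kappa$, which proves (b).

Suppose that targets $y,y'$ assigned indices $k<k'$ to group $l$. Then $Y_k\ge l/K$ and $Y'_k\le(l-1)/K$, so $\|y-y'\|\ge1/K$. This contradiction proves (a).

A pointer agent now plays its coordinate of the only codeword that can be assigned to it, if there is one. By (b), a relay in unit $j$ can choose a sign $\sigma$ with $\sigma\varphi_j>-1/4$ throughout $\mathcal G\times\mathcal A$. In either case the agent does not pay on $\mathcal G$. ∎

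### 9.4 The Query Bound

The individually rational level of agent $i$ in a one-shot game is
$$v^i=\max_{\pi^{-i}}\ \min_{b\in\mathcal A}\ \mathbb E_{\pi^{-i}}u^i(b,a^{-i}),$$
where the maximum is over product distributions. Put $\epsilon_0=\theta/4$. In the remaining results, $c>0$ and $N_0$ denote absolute constants.

**Theorem 2.** *Let $A\ge2$ and $N\ge N_0$. Consider a randomised algorithm that queries joint actions and receives all $N$ costs at each. Suppose that, for every game with costs in $[0,1]$, it outputs with probability at least $3/4$ a possibly correlated distribution under which $\mathbb Eu^i\le v^i+\epsilon_0$ for all $i$. Then it makes at least $A^{cN}$ queries.*

*Proof.* Use $\Gamma_f$ with $n=\lfloor N/(2K+2)\rfloor$. Any remaining agents have zero cost and no effect. Lemma 7 gives $v^i\le\theta$. We claim that for any random joint action $a$,
$$\mathbb Eu^i(a)\le2\theta\ \text{ for all }i\quad\Longrightarrow\quad\mathbb P(a\text{ reveals a zero})\ge0.99.\tag{6}$$

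By Markov's inequality, all groups are calm except with probability $(2K+2)\cdot2\theta K<0.01$. Suppose that they are calm and that $\sigma\varphi_j\ge1/4$ for some $j$ and $\sigma$. Every relay of unit $j$ with sign $-\sigma$ then pays, so $\sigma\psi^j\ge1-2/K$. This contradicts Lemma 6(a). Hence $\|\varphi\|_\infty<1/4$, and Lemma 6(b) proves (6).

An algorithm with $T$ queries can be simulated with $4T$ queries to $f$. Sample one joint action from its output and test the at most four associated grid points. This finds a zero with probability at least $0.75\cdot0.99>2/3$. Fact 1 gives $4T+4=\Omega(\Lambda)=\Omega(A^{n/13})$. ∎

## 10 Lower Bounds for MMDPs

### 10.1 Two States and Known Costs (General Case)

We now move all dependence on $f$ into one transition probability. An additional agent announces the direction of motion, and the next state is a noisy indicator of whether the announcement was false. That state charges the announcer and compensates the relays.

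**Theorem 3.** *Let $A\ge5$ and $N\ge N_0$. There is a family of two-state MMDPs with the same costs and bounds, all satisfying Assumptions 1 and 2 with $L=3$, with the following property. A central learner that returns an $\epsilon_0$-satisfying policy with probability at least $3/4$ on every member uses at least $A^{cN}$ samples.*

*Proof.* *Construction.* Take the two units of Section 9 with $n=\lfloor(N-1)/(2K+2)\rfloor$, and add one *announcer*. Any remaining agents have zero cost, zero bound and no effect. Through a fixed surjection, read the announcer's action as a message $b\in\{0,\pm d_1,\pm d_2\}$.

The message $\sigma d_j$ is *true* if $\sigma\varphi_j\ge1/4$. The message $0$ is true if $\|\varphi\|_\infty\le1/3$. Let $q(a)=0$ if the message is true and $q(a)=1$ otherwise. On $\mathcal S=\{0,1\}$, put
$$p(1\mid s,a)=\frac{1+q(a)}3.$$
Every transition has probability at least $1/3$, so Assumption 1 holds with $L=3$.

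For a relay $i$ in unit $j$ that plays the sign $\sigma$, let $\tilde u^i(a)=\mathbf 1\{b=-\sigma d_j\}$. The costs and bounds are as follows.

| Agent | Per-stage cost | Average cost | Bound |
|---|---|---|---|
| Pointer | $u^i(a)$ | $\mathbb Eu^i$ | $\theta$ |
| Announcer | $s$ | $(1+\mathbb Eq)/3$ | $(1+\theta)/3$ |
| Relay | $(\tilde u^i(a)+3(1-s))/4$ | $(2+\mathbb E[\tilde u^i-q])/4$ | $(2+\theta)/4$ |

The expectations are under the occupation measure, and the third column uses $\mu(1)=(1+\mathbb Eq)/3$. Neither the per-stage costs nor the bounds depend on $f$.

*Individual rationality.* Fix an agent and independent stationary policies of the others. In each state, take the set $\mathcal G$ from Lemma 7. The lemma applies unchanged, because the announcer affects neither $z^j$ nor $\psi^j$.

- A pointer agent has an action with $u^i=0$ on $\mathcal G$, as before.
- If $\|\varphi\|_\infty\le1/3$ throughout $\mathcal G$, the announcer sends $0$. Otherwise $\sigma\varphi_j>1/3$ somewhere on $\mathcal G$, for some $j$ and $\sigma$. Then $\sigma\varphi_j\ge1/4$ throughout $\mathcal G$, and it sends $\sigma d_j$. In both cases $q=0$ on $\mathcal G$.
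- A relay chooses $\sigma$ with $\sigma\varphi_j>-1/4$ throughout $\mathcal G$. The message $-\sigma d_j$ is then false, so $\tilde u^i-q\le0$ on $\mathcal G$.

The relevant quantity, $u^i$, $q$ or $\tilde u^i-q$, is always at most $1$. Its expectation is therefore at most $\theta$ in each state, and hence under the occupation measure. This proves Assumption 2.

*Recovering a zero.* For an $\epsilon_0$-satisfying policy, the table gives $\mathbb Eq\le2\theta$. It also gives $\mathbb Eu^i\le2\theta$ for pointer agents and $\mathbb E\tilde u^i\le4\theta$ for relays. Define calmness of the relay groups using $\tilde u^i$. Except with probability
$$2\theta+(2K+2)\cdot4\theta K<0.01,$$
the message is true and every group is calm.

On this event the message cannot be $\sigma d_j$. If it were, truth would give $\sigma\varphi_j\ge1/4$ and calmness would give $\sigma\psi^j\ge1/2$, contrary to Lemma 6(a). So the message is $0$, and the joint action reveals a zero by Lemma 6(b).

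Consequently, for at least one state $s$, a draw from $\pi(\cdot\mid s)$ reveals a zero with probability at least $0.99$. Draw once for each state. A transition can be simulated with four queries to $f$, so a learner with $T$ samples finds a zero with $4T+8$ queries and probability above $2/3$. Fact 1 completes the proof. ∎

**Corollary 1.** *Let $A\ge5$ and $N\ge N_0$. Learning a stationary $\epsilon_0$-Nash equilibrium of an irreducible average-cost stochastic game, with success probability $3/4$, needs $A^{cN}$ samples even when there are two states and all costs are known.*

*Proof.* Under Assumption 2, such an equilibrium is $\epsilon_0$-satisfying. ∎

**Remark 3.** The bound also applies to running averages. Suppose that at a time $T\ge2/\epsilon_0$, an online algorithm has all expected running averages at most $\beta^i+\epsilon_0/2$ on every member of the family. Let $a$ be the action at a uniformly random one of these $T$ steps. The formulas in the table then hold up to an error of $1/T$. So $a$ reveals a zero with probability at least $0.99$, and again $T\ge A^{cN}$.

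### 10.2 Optimality of the Exponent (Simple Case)

Here we transmit the costs of $\Gamma_f$ through the next state. The following lemma says how many costs one state can carry.

**Lemma 8.** *Let $B\ge4$ be a power of two and let $J\ge1$. There is a list of $B^42^J$ vectors in $\{\pm1\}^{JB}$ whose convex hull contains $(3B)^{-1/2}[-1,1]^{JB}$.*

*Proof.* Evaluate each polynomial of degree at most three over $\mathbb F_B$ at all $B$ points, and apply a fixed balanced map $\mathbb F_B\to\{\pm1\}$. This gives $B^4$ vectors $\chi$. A uniformly chosen one has four-wise independent uniform signs.

For $\zeta\in\mathbb R^B$, the variable $X=\langle\chi,\zeta\rangle$ has $\mathbb EX^2=\|\zeta\|_2^2$ and $\mathbb EX^4\le3\|\zeta\|_2^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\|\zeta\|_2/\sqrt3\ge\|\zeta\|_1/\sqrt{3B}.$$

Take all vectors $(\sigma_1\chi,\dots,\sigma_J\chi)$ with $\sigma_l\in\{\pm1\}$. Their largest inner product with $\zeta=(\zeta_1,\dots,\zeta_J)\in\mathbb R^{JB}$ is
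$$\max_\chi\sum_l|\langle\chi,\zeta_l\rangle|\ge\|\zeta\|_1/\sqrt{3B}.$$
The right side is the support function of the stated cube, so the inclusion follows. ∎

**Theorem 4.** *There is an absolute constant $\epsilon_1>0$ with the following property. Let $A\ge2$, $N\ge N_0$, $\epsilon\le\epsilon_1$ and $S\ge\epsilon^{-10}$. Suppose that a central learner returns an $\epsilon$-satisfying policy, with probability at least $3/4$, on every simple-case MMDP of these dimensions that satisfies Assumptions 1 and 2 with $L=2S$. Then it uses at least*
$$A^{\,c\min\{N,\ \epsilon^{-2}\ln S\}}$$
*samples. This holds even if the costs depend only on the state.*

*Proof.* Let $B$ be the largest power of two with $4\epsilon\sqrt{3B}\le\theta$, and let $J=\lfloor\log_2(S/B^4)\rfloor$. For small $\epsilon_1$ we have $B\ge4$ and $B=\Theta(\epsilon^{-2})$. Since $2B^4\le\epsilon^{-8}\le S^{4/5}$, we also have $J\ge\frac15\log_2S$.

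Use $\Gamma_f$ with
$$n=\left\lfloor\frac{\min\{N,JB\}}{2K+2}\right\rfloor.$$
This is large enough for Section 9 when $N_0$ is large and $\epsilon_1$ is small. Any remaining agents have zero cost, zero bound and no effect.

Label the states with the vectors of Lemma 8, using each at least once. Keep one coordinate for each agent of $\Gamma_f$, and call the resulting labels $V(s)$. For each joint action $a$, choose a distribution $P_a$ on states, depending only on the cost vector $u(a)$, such that
$$\sum_sP_a(s)V(s)=\frac{u(a)}{\sqrt{3B}}.$$
Let $\bar V=S^{-1}\sum_sV(s)$, and set
$$p(s'\mid s,a)=\frac1{2S}+\frac{P_a(s')}2,\qquad c^i(s)=\frac{1+V^i(s)}2,\qquad\beta^i=\frac12+\frac{\bar V^i}4+\frac\theta{4\sqrt{3B}}.$$
Assumption 1 holds with $L=2S$. The costs and bounds lie in $[0,1]$ and do not depend on $f$.

For any joint stationary policy, the identity $\mu=\nu p$ gives
$$g^i(\pi)-\beta^i=\frac{\mathbb E_\nu u^i-\theta}{4\sqrt{3B}}.\tag{7}$$
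Using the reply from Lemma 7 in every state therefore proves Assumption 2.

If $\pi$ is $\epsilon$-satisfying, then (7) gives $\mathbb E_\nu u^i\le2\theta$. By (6), an action drawn from $\nu$ reveals a zero with probability at least $0.99$. Every state has stationary probability at least $1/(2S)$. Hence drawing $s$ uniformly, and then $a$ from $\pi(\cdot\mid s)$, reveals a zero with probability at least $0.98$.

Each transition can be simulated with four queries to $f$, and $0.75\cdot0.98>2/3$. Fact 1 therefore gives $4T+4=\Omega(A^{n/13})$ for a learner with $T$ samples. Since $JB=\Omega(\epsilon^{-2}\ln S)$, the theorem follows. ∎

## 11 Conclusions

We studied individually rational cost bounds in irreducible MMDPs with known costs, allowing correlated policies. The two cases distinguished in [1] behave very differently. With jointly controlled costs and at least five actions, two states already force a learning time exponential in the number of agents. With individually controlled costs, the exponent stops growing once the number of agents reaches order $\epsilon^{-2}\log S$. Random committees attain the optimal exponent up to a constant, in the range of Theorem 4.

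Several questions remain. We do not know whether Theorem 3 holds with two states and binary actions, or what the exponent in the simple case is when $S$ is small compared with $1/\epsilon$. The polynomial factors in Theorem 1 have not been optimised. It would also be useful to identify the classes of joint costs, such as the collision costs in the queueing example of [1], for which efficient learning remains possible.
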